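# State merging with pooled counts learns deterministic probabilistic automata at the optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract** ALERGIA is the standard method for learning a probabilistic automaton from observed executions. When it merges two states it pools their counts, and later tests reuse the pooled data. This dependence has obstructed a rigorous analysis, and probably approximately correct (PAC) guarantees have been available only for other algorithms. We show that ALERGIA with pooled counts is itself a PAC learner, provided that it treats the most frequently reached candidate state first. From $N$ strings of an automaton of size $m$ it attains a total variation error with leading term $\tilde O(\sqrt{m/N})$, which is optimal up to a logarithmic factor. The separation of the states and the length of the strings enter only a term of order $\tilde O(1/N)$. The algorithm needs no prior knowledge of the system, and its running time is linear in the sample size. We also obtain finite-sample guarantees for exact identification and for model checking of unbounded properties. Without pooling, or with the traditional lexicographic order, the PAC guarantee fails. Finally, we prove almost sure identification of continuous-time Markov chains with the F-test, which answers a question of Mao et al. (2016).

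**Keywords** Probabilistic automata learning · State merging · PAC learning · Probabilistic model checking

## 1 Introduction

Probabilistic model checking requires a model of the system under study. For legacy software and black-box components, the only source of such a model may be a collection of recorded executions. The ALERGIA algorithm (Carrasco and Oncina 1994) builds a prefix tree from the executions and merges nodes whose futures pass a statistical test. Mao et al. (2016) adapted it to reactive and timed systems. They proved that temporal logic probabilities computed on the learned model converge to those of the system.

Their analysis leaves four questions.

1. The original algorithm adds up the counts of merged nodes and uses the sums in later tests. Samples that were joined because they passed a test are no longer independent, so Mao et al. run every test on the original tree instead. Is the algorithm with pooled counts consistent, and does pooling help?
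2. The guarantees hold only in the limit. How many executions are needed for a given accuracy?
3. The running time is cubic in the worst case but linear in experiments. Why?
4. For continuous-time chains, only convergence in probability is proved. Does almost sure convergence hold?

In this paper we answer these questions. The main result concerns the second one. Once the most frequently reached candidate is treated first, ALERGIA with pooled counts learns at a rate that no algorithm can improve by more than a logarithmic factor.

### 1.1 Related work

Identification in the limit by state merging was studied by Carrasco and Oncina (1994, 1999), de la Higuera and Thollard (2000), and Sen et al. (2004). Mao et al. (2016) give a rigorous treatment of tests on the original tree, with nodes taken in a fixed order. We know of no earlier PAC guarantee for ALERGIA.

PAC learners for automata with distinguishable states were designed by Ron et al. (1998), Clark and Thollard (2004), and Palmer and Goldberg (2007). They were developed further by Balle et al. (2013, 2014) and Baumgartner and Verwer (2026). Some assumption of this kind appears necessary for efficient learning, since unrestricted automata can encode noisy parities (Kearns et al. 1994). The closest algorithm to ours is that of Castro and Gavaldà (2008). It uses a single sample, treats the candidate with the most data first, and does not take the distinguishability as input. The same ordering is available in the FlexFringe tool (Verwer and Hammerschmidt 2022), and we claim no novelty for it.

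To our knowledge, all published sample bounds for efficient learners of general, cyclic automata are superlinear in the size of the automaton. Ours is linear, and its leading term is optimal. It does not dominate the earlier bounds in every respect. Clark and Thollard control the stronger Kullback–Leibler divergence, and Palmer and Goldberg need no bound on the expected string length. For layered models of fixed horizon, Cipollone et al. (2023) give identification bounds in terms of the smallest occupancy probability, in the spirit of our Theorem 2.

For unbounded properties there are known obstacles. An error bound cannot be uniform over all formulas (Jaeger et al. 2014; Daca et al. 2016), nor over systems with arbitrarily rare transitions (Yang et al. 2022). Our bound for these properties therefore involves the size of the specification and the frequency of the rarest transition.

### 1.2 Contribution and outline

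Our main result, Theorem 1, shows that total variation error $\eta$ is reached with
$$\tilde O\Big(\frac{m}{\eta^2}+\frac{mL}{\mu\eta}\Big)$$
strings, in time linear in the sample size. Here $m$ is the size of the system, $L$ bounds the expected string length, and $\mu$ measures the separation of the states. None of these is known to the algorithm. Theorems 2 and 3 give finite-sample bounds for exact identification and for model checking. Theorem 4 proves almost sure identification for every ordering of the nodes, with or without pooling, in discrete and continuous time. Theorem 5 gives lower bounds for all learners, and Theorem 6 shows that the PAC guarantee needs both the pooling and the change of order.

Section 2 fixes the models and Sect. 3 describes the algorithm. Section 4 states the convergence results and Sect. 5 proves the lower bounds. The analysis of the merging process is given in the Appendix.

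## 2 Preliminaries

### 2.1 Stochastic system models

Let $\Sigma^{\rm in}$ and $\Sigma^{\rm out}$ be finite alphabets. A *letter* is an element of $\Sigma=\Sigma^{\rm in}\times\Sigma^{\rm out}$.

**Definition 1** A *deterministic labeled Markov decision process* (DMDP) $\mathcal M$ has a finite state set $Q$, a start state $q^s$, labels ${\rm lab}(q)\in\Sigma^{\rm out}$, and an output distribution $\delta(q,\alpha,\cdot)$ for each state $q$ and input $\alpha$. If $\delta(q,\alpha,\sigma)>0$, the letter $a=(\alpha,\sigma)$ leads to a unique state $q\cdot a$, whose label is $\sigma$. The pair $(q,a)$ is then called a *transition*. The *structure* of $\mathcal M$ is the labeled graph of its transitions.

A DMDP with one input is a *deterministic Markov chain* (DMC). A *deterministic continuous-time Markov chain* (DCTMC) is a DMC in which each step from $q$ also has an observed, independent, exponentially distributed delay of rate $R(q)>0$. Delays occur only in Theorem 4.

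For an $\omega$-regular property $\varphi$ of the outputs, such as a formula of linear time temporal logic (LTL), $P^{\max}_{\mathcal M}(\varphi)$ and $P^{\min}_{\mathcal M}(\varphi)$ are its largest and smallest probabilities over all schedulers (Baier and Katoen 2008).

### 2.2 Strings and sampling

A *sampler* assigns to each label $\sigma$ a distribution $s(\cdot\mid\sigma)$ on $\Sigma^{\rm in}\cup\{\bot\}$, where $\bot$ ends the observation. A *move* is a letter or $\bot$. In state $q$ the next move has the distribution
$$p_q(\alpha,\sigma)=s(\alpha\mid{\rm lab}(q))\,\delta(q,\alpha,\sigma),\qquad p_q(\bot)=s(\bot\mid{\rm lab}(q)).$$
A *string* is a sequence of moves ending with the first $\bot$. We write $P_q$ for the law of the string generated from $q$, and assume that its expected length is finite. For a word $w$ of letters, $P_q(w)$ is the probability that the string begins with $w$. Similarly, $P_q(w\alpha)$ is the probability that it begins with $w$ followed by the input $\alpha$. A *sample* $S$ consists of $N$ independent strings with law $P_{\mathcal M}=P_{q^s}$. Its total number of moves is $\|S\|$.

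The *geometric sampling* of Mao et al. (2016) stops with probability $\lambda\in(0,1)$ and otherwise chooses an input uniformly. Another sampler runs the system until it outputs a symbol *end*.

We discard what the sampler cannot reach, and we identify states with the same label and the same law. Thus $\mathcal M$ is always minimal. Under geometric sampling it is the quotient $\mathcal M/{\sim}$ of Mao et al.

*Remark 1* The proof of Theorem 1 uses only two facts about labels: the label of a state is determined by the letter entering it, and the sampler depends only on the label. The theorem therefore also covers classical probabilistic deterministic finite automata with unlabeled states. Use one input, let *end* lead to a terminal state at which the sampler stops, and let the label record only whether a state is terminal.

### 2.3 Parameters of a system

Let $n=|Q|$. Let $m_q$ be the number of moves with positive probability in $q$, and put $m=\sum_q m_q\ge n$. Let $L\ge1$ be an integer that bounds the expected number of letters under every $P_q$. Let $\pi$ be the minimum, over all transitions, of the probability that a sampled string uses that transition.

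**Definition 2** For distinct states $q,q'$ with the same label, let
$$\mu(q,q')=\sup_{w,\alpha,\sigma}\ \min\{P_q(w\alpha),P_{q'}(w\alpha)\}\,\big(\delta(q\cdot w,\alpha,\sigma)-\delta(q'\cdot w,\alpha,\sigma)\big)^2,$$
where $w\alpha$ must be possible from both states. The *separation* $\mu$ is the minimum over all such pairs, or $1$ if there are none.

**Lemma 1** (a) Under $P_q$, a string has at least $2Lj$ letters with probability at most $2^{-j}$, for every integer $j\ge 0$.

(b) For $q,q'$ as above and every word $w$, we have $|P_q(w)-P_{q'}(w)|\le 7L\sqrt{\mu(q,q')}$.

*Proof* Part (a) follows from Markov's inequality, applied afresh after every $2L$ letters.

For (b), let $a=(\alpha,\sigma)$, $x=P_q(w\alpha)$ and $y=P_{q'}(w\alpha)$, say with $x\ge y$. The sampler chooses $\alpha$ with the same probability in both cases, so $x-y\le|P_q(w)-P_{q'}(w)|$. Let $p,p'$ be the two conditional probabilities of $\sigma$. Then
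$$|P_q(wa)-P_{q'}(wa)|=|xp-yp'|\le (x-y)+y|p-p'|\le |P_q(w)-P_{q'}(w)|+\sqrt{y\,\mu(q,q')}.$$
Sum this inequality along a word. By (a), the factors $\sqrt y$ add up to at most $2L\sum_{j\ge0}2^{-j/2}<7L$. □

By (b), $\mu>0$, and by (a) the supremum in Definition 2 is attained. For each unordered pair we fix a maximizer $(w,\alpha,\sigma)$ and call it the *witness*. The usual assumption in PAC learning is that any two states differ by at least $d$ in the probability of some string or prefix. By (b), it implies $\mu\ge d^2/(49L^2)$.

## 3 Learning stochastic models

### 3.1 Data representation

The algorithm maintains a set of *red* nodes, initially just the root, and a set of *resolved* edges between red nodes. There is at most one resolved edge for each red node $r$ and letter $a$.

Run each string of $S$ from the root along resolved edges. If it reaches $r$ and its next letter $a$ has no resolved edge, the string *waits* at the *blue* node $(r,a)$. The part of the string after $a$ is its *continuation*. The *weight* of a blue node is the number of strings waiting there, and only blue nodes of positive weight exist. Each blue node is the root of the prefix tree of its continuations. The root has the label of $q^s$, and a node entered by $(\alpha,\sigma)$ has label $\sigma$.

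The red nodes and the trees together form a deterministic automaton that reads the whole sample. Let $f(v,\alpha,\sigma)$ be the number of times that $(\alpha,\sigma)$ is read at the node $v$, and put $f(v,\alpha)=\sum_\sigma f(v,\alpha,\sigma)$.

*Promoting* a blue node makes it red and resolves the edge into it. *Merging* the blue node $(r,a)$ into a red node $r'$ resolves that edge with target $r'$. The continuations are then read from $r'$ and added to the counts along their paths. This is the usual merge-and-fold operation (de la Higuera 2010).

### 3.2 ALERGIA

**Algorithm 1** ALERGIA with pooled counts, heaviest node first

*Input:* a sample $S$ and a significance level $\epsilon\in(0,1]$.

1. Make the root red, with no resolved edges.
2. While there is a blue node, perform a *round*:
   - (a) Choose a blue node $b$ of largest weight. Break ties by the age of its red parent, and then by its letter.
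   - (b) If some red node is compatible with $b$, merge $b$ into the first such node. Otherwise promote $b$.
3. Return the model $\widehat{\mathcal M}$ on the red nodes, with $\hat\delta(r,\alpha,\sigma)=f(r,\alpha,\sigma)/f(r,\alpha)$.

If $f(r,\alpha)=0$, the input $\alpha$ leads to a sink with a fresh label, at which sampling stops.

We shall compare Algorithm 1 with two variants. The *lexicographic* variant chooses the blue node whose path from the root, along promoted edges, comes first in length-lexicographic order. This is the original ALERGIA. In the *unpooled* variant, each node remembers its position in the initial prefix tree, and all tests are run on that tree. The algorithm of Mao et al. (2016) is both lexicographic and unpooled.

### 3.3 Compatibility tests

Throughout the paper, $\Lambda=\ln(2/\epsilon)$. Two nodes $v_1,v_2$ pass the *Hoeffding test* if
$$\Big|\frac{f(v_1,\alpha,\sigma)}{k_1}-\frac{f(v_2,\alpha,\sigma)}{k_2}\Big|<\sqrt{\frac{\Lambda}{2k_1}}+\sqrt{\frac{\Lambda}{2k_2}}\tag{1}$$
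for all $\sigma$ and all $\alpha$ for which both counts $k_i=f(v_i,\alpha)$ are positive. Nodes $r$ and $b$ are *compatible* if they have the same label, and $r\cdot w$ and $b\cdot w$ pass the test for every word $w$ that can be read from both.

For DCTMCs, these pairs must also pass the *F-test* of Sen et al. (2004) and Mao et al. (2016). Let $t_i$ be the mean of the $k_i$ delays recorded at $v_i$. The test accepts if $k_1\le1$, or $k_2\le2$, or
$$\Big|\frac{t_1}{t_2}-\frac{k_2}{k_2-1}\Big|\le\frac{\varsigma}{\sqrt\epsilon},\qquad\text{where }\ \varsigma^2=\frac{k_2^2(k_1+k_2-1)}{k_1(k_2-1)^2(k_2-2)}.\tag{2}$$

## 4 Consistency and convergence analysis

We begin with the main result. It places no lower bound on the transition probabilities, so parts of the system may be rare or absent in the sample. We write $d_{\rm TV}$ for total variation distance.

**Theorem 1** Let $\mathcal M$ be a DMDP, let $\beta\in(0,1)$, and run Algorithm 1 with $\epsilon\le\beta/N^4$. Put $V=48mL\Lambda^2/\mu$. If $N\ge V$, then with probability at least $1-\beta$,
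$$d_{\rm TV}(P_{\mathcal M},P_{\widehat{\mathcal M}})\le 2\sqrt{\frac{m\Lambda}{N}}+\frac VN,\tag{3}$$
and the algorithm uses $O(mn|\Sigma|\,\|S\|+|\Sigma|V^3)$ operations.

For $N<V$, inequality (3) is trivially true. The choice $\epsilon=\beta/N^4$ requires no knowledge of the system and gives $\Lambda=O(\log(N/\beta))$. The error is then at most $\eta$ as soon as
$$N\ge\frac{16m\Lambda}{\eta^2}+\frac{96mL\Lambda^2}{\mu\eta}.$$
Since $V$ is polylogarithmic in $N$, the running time for a given system is linear in $\|S\|$. For a terminating DMC the strings are complete executions, so (3) covers all properties of executions at once.

Properties of infinite executions depend on the exact structure. The number of strings needed to find it is governed by the rarest transition.

**Theorem 2** Let $\mathcal M$ be a DMDP under geometric sampling, and let $\epsilon\le\beta/N^4$. If
$$N\ge\frac{96L\Lambda^2}{\pi\mu},$$
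then with probability at least $1-\beta$ the model $\widehat{\mathcal M}$ has the structure of $\mathcal M$, and every transition satisfies
$$\Big|\ln\frac{\hat\delta(q,\alpha,\sigma)}{\delta(q,\alpha,\sigma)}\Big|\le\xi:=4\sqrt{\frac{\Lambda}{\pi N}}.\tag{4}$$

Both theorems are proved in the Appendix. The step from (4) to model checking is a known perturbation argument (see Chatterjee 2012), which we include for completeness.

**Theorem 3** On the event of Theorem 2, the following holds for all $\kappa$ and all properties $\varphi$ recognized by a deterministic Muller automaton with $\kappa$ states:
$$e^{-2n\kappa\xi}\,P^{\max}_{\mathcal M}(\varphi)\le P^{\max}_{\widehat{\mathcal M}}(\varphi)\le e^{2n\kappa\xi}\,P^{\max}_{\mathcal M}(\varphi).$$
The same holds for $P^{\min}$.

*Proof* The products of the two models with the automaton have the same graph, with at most $n\kappa$ states. In each, $P^{\max}(\varphi)$ is the largest probability of reaching an accepting end component. This target depends only on the graph, and a memoryless deterministic scheduler attains the maximum (Baier and Katoen 2008, Sect. 10.6).

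Fix such a scheduler. Make the target absorbing, and likewise the set of states that cannot reach it. By the forest formula (Freidlin and Wentzell 1984, Ch. 6, §3), the probability of absorption in either set is a ratio of two sums. The sums range over sets of spanning forests determined by the graph, and each term is a product of at most $n\kappa$ transition probabilities. By (4), the ratio changes by a factor of at most $e^{2n\kappa\xi}$. Maximizing over schedulers proves the first claim.

For $P^{\min}(\varphi)$, use the target for $\neg\varphi$ and minimize the probability of absorption in the other set. □

We now turn to learning in the limit. Mao et al. (2016) prove almost sure identification of DMDPs for the levels $\epsilon_N=N^{-c}$ with $c>2$. The F-test has no power at such levels, because the right side of (2) tends to zero only if $c<1$. The next theorem shows that exponents below $1$ are sufficient. Put
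$$\gamma_0=\frac{\ln|\Sigma|}{\ln|\Sigma|-\ln(1-\lambda)}<1.$$

**Theorem 4** Let $\mathcal M$ be a DMDP or a DCTMC, and draw an infinite sequence of strings by geometric sampling. Let $c>\gamma_0$, and let $c<1$ if $\mathcal M$ is a DCTMC. Run ALERGIA on the first $N$ strings with $\epsilon_N=N^{-c}$, pooled or unpooled, with any rule for choosing the blue node. Then, almost surely, the learned model has the structure of $\mathcal M$ for all sufficiently large $N$.

The proof is in the Appendix. Once the structure is correct, the parameter estimates converge by the strong law of large numbers. The continuity arguments of Mao et al. (2016, proofs of Theorems 2 and 3) then give almost sure convergence for all LTL properties and for their timed logic sub-CSL. For DMDPs the theorem includes the level $1/N$, for which only convergence in probability was known.

## 5 Lower bounds

All examples in this section are DMCs under geometric sampling. We first consider arbitrary learners.

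**Theorem 5** (a) For every $j\ge2$ there is a family of DMCs with $m=O(j^2)$ and $L=\mu=1$ on which every learner has worst-case expected total variation error $\Omega(\min\{1,j/\sqrt N\})$.

(b) For all $p,\Delta\in(0,1/4]$ there are two DMCs with eight states, $L=1$, $\pi=\Theta(p)$ and $\mu=\Theta(\Delta^2)$ such that a learner needs $\Omega(1/(\pi\mu))$ strings to identify each structure with probability $2/3$.

*Proof* Take $\lambda=1/2$.

(a) Let the start state be followed by two layers of $j$ states, the second of them absorbing, with all labels distinct. The first two outputs can have any distribution on $j^2$ points, and they are observed with probability $1/4$. An estimate of $P_{\mathcal M}$ with error $\eta$ therefore gives an estimate of that distribution with $\ell_1$ error at most $8\eta$. The minimax $\ell_1$ risk for $j^2$ points and $N$ observations is $\Omega(\min\{1,j/\sqrt N\})$ (see Han et al. 2015).

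(b) The start state moves to states labeled $X,Y,Z$ with probabilities $(1-p)/2$, $(1-p)/2$ and $p$. Two further states $a,a'$ share the label $A$. They move to an absorbing state $H$ with probabilities $1/2$ and $1/2+\Delta$, respectively, and otherwise to an absorbing state $T$. State $X$ moves to $a$, and $Y$ moves to $a'$. State $Z$ moves to $a$ in the first chain and to $a'$ in the second.

The structures differ and the parameters are as stated. The Kullback–Leibler divergence between the two laws of a string is $O(p\Delta^2)$, so Pinsker's inequality gives the claim. □

Thus the leading term of (3) is optimal up to a factor $O(\sqrt\Lambda)$. The sample size in Theorem 2 is optimal up to a factor $O(L\Lambda^2)$.

Mao et al. (2016) observed no advantage from pooling in their experiments. In the worst case, however, both pooling and the order are decisive.

**Theorem 6** Let $\epsilon\le1/4$.

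(a) For every $N\ge2$ there is a DMC with seven states, $L=1$ and $\mu=1/4$ on which the lexicographic variant, pooled or not, has error at least $2^{-7}$ with probability at least $1/16$.

(b) For every $d\ge3$ there is a DMC with $m,L=O(d)$ and $\mu,\pi=\Omega(1)$ on which the unpooled variant, with any order, has error at least $2^{-6}$ with probability at least $1/2$ whenever $N\le2^{d/2}$.

*Proof* Since $\Lambda>2$, test (1) accepts whenever one of the two counts is at most $1$.

(a) Take $\lambda=1/2$. After its start state, the chain outputs $ZZZ\cdots$ with probability $1/N$, and $XYZZEEE\cdots$ otherwise. Consider the event that exactly one string begins with $Z$, and that this string is $ZZ\bot$. Its probability is $\frac18(1-\frac1{2N})^{N-1}\ge\frac1{16}$.

On this event the node $Z$ is promoted, and $ZZ$ is merged into it. This creates a loop with count $1$. The node $XYZ$, if present, is treated later and passes all tests against $Z$. Hence the output has only one state labeled $Z$. If that state outputs $Z$ with probability $t$, then the prefix $XYZZE$ has probability at most $2^{-5}t(1-t)\le2^{-7}$ in the learned model. Its true probability is at least $2^{-6}$.

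(b) Take $\lambda=1/d$. The chain first makes $d$ fair coin tosses, with distinct labels $H_i,T_i$ for the $i$th toss. It then outputs $XAX'X'\cdots$ or $YAY'Y'\cdots$ with equal probability. Only the two states labeled $A$ share a label, and $\mu=1-1/d$.

With probability at least $1/2$, no two strings agree in all $d$ tosses. All nodes labeled $A$ in the initial tree then have count at most $1$, so the output has at most one state labeled $A$.

Put $z=(1-1/d)^{d+3}\ge1/16$. Consider the events that letters $d+1$ to $d+3$ are $XAX'$, respectively $YAY'$. Each has true probability $z/2$. In the learned model their probabilities are at most $z_1t$ and $z_2(1-t)$, for some $t\in[0,1]$ and $z_1+z_2\le z$. The product of these bounds is at most $z^2/16$, so one of them is at most $z/4$. □

## 6 Conclusion

ALERGIA with pooled counts, taking the heaviest candidate first, is a PAC learner with optimal leading error and linear running time. It also gives finite-sample guarantees for model checking. Pooling does not compromise the tests, and it can reduce the required sample size exponentially.

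Some questions remain. We do not know the best possible second term in (3) for efficient learners. Our result for continuous time is asymptotic only. Our theorems also require the significance level to decrease with $N$, so they do not cover the constant levels often used in practice.

## Appendix: Analysis of pooled state merging

### Overview

We never condition on the outcome of a test. Instead we study an ideal run in which an oracle makes the merging decisions. This run never needs to look at the continuations, so they remain independent. We then show that the real algorithm follows the ideal run for as long as some blue node is heavy. Its later decisions may be wrong, but they concern too little data to do much harm.

We use the standard inequalities of Hoeffding, Chernoff and Pinsker, and the method of types (Cover and Thomas 2006). We write ${\rm KL}$ for the Kullback–Leibler divergence and ${\rm kl}(x,p)$ for its value on two Bernoulli laws.

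### The ideal run

The *ideal run* replaces step 2(b) of Algorithm 1 by the following rule. Merge $b$ into the red node that represents the same state of $\mathcal M$ if there is one, and otherwise promote $b$.

By induction, all prefixes leading to a node $v$ lead $\mathcal M$ to the same state $q(v)$, and distinct red nodes represent distinct states. We identify red nodes with their states. Each round resolves one transition of $\mathcal M$, so there are at most $m$ rounds.

We reveal the sample gradually. Before each round, we go through the strings in order and reveal the moves of each until it ends or waits. The *history* consists of all moves revealed so far.

**Lemma 2** (a) Given the history before a round of the ideal run, the continuations of the waiting strings are independent. A continuation at $b$ has law $P_{q(b)}$.

(b) The sample can be generated from infinite i.i.d. sequences of moves, one *stack* with law $p_q$ for each state $q$, so that the moves revealed at $q$ always form an initial segment of its stack. The counts of the red node $q$ are the counts of this segment.

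*Proof* The weights, the choice of $b$ and the oracle's decision depend only on moves already revealed. Hence a given history occurs exactly when every string begins with the moves that the history assigns to it. This is an intersection of separate conditions on the $N$ strings. Part (a) now follows from the independence of the strings and the Markov property.

For (b), draw each move from the top of the appropriate stack at the moment it is revealed. A given sample determines the whole order of the draws. Its probability is therefore the product of the probabilities of its moves, as required. □

The stacks are a classical device in the statistics of Markov chains (Billingsley 1961).

### Statistical tests

In this subsection we assume
$$m\le N,\qquad 10L\Lambda\le N,\qquad\epsilon\le\beta/N^4.\tag{5}$$
Put $\ell=3L\Lambda$ and $n_0=16\Lambda/\mu$, so that $V=mn_0\ell$. From (5) we get $N\ge7$, $\Lambda\ge1$ and $N\ell+1\le e^\Lambda$.

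Call a node $v$ of the ideal run *accurate* if
$$\Big|\frac{f(v,\alpha,\sigma)}{f(v,\alpha)}-\delta(q(v),\alpha,\sigma)\Big|<\sqrt{\frac{\Lambda}{2f(v,\alpha)}}\qquad\text{whenever }f(v,\alpha)>0.$$
For a pair of states with witness $(w,\alpha,\sigma)$, let $\theta$ be the smaller of the two probabilities of $w\alpha$. Let $\Delta$ be the absolute difference of the two conditional probabilities of $\sigma$. Then $\theta\ge\theta\Delta^2\ge\mu$.

**Lemma 3** With probability at least $1-0.7\beta$, all of the following hold.

- **(E1)** Every string has at most $\ell$ moves.
- **(E2)** Let $(q,(\alpha,\sigma))$ be a transition and $1\le k\le N\ell$. Among the first $k$ entries with input $\alpha$ in the stack of $q$, the relative frequency $x$ of $\sigma$ satisfies $k\,{\rm kl}(x,\delta(q,\alpha,\sigma))<\Lambda$.
- **(E3)** For each $q$ and $1\le k\le N\ell$, the empirical law $\tilde p$ of the first $k$ entries of the stack of $q$ satisfies $k\,{\rm KL}(\tilde p\,\|\,p_q)\le(m_q+1)\Lambda$.
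- **(E4)** Before each round of the ideal run, all nodes of the blue trees are accurate.
- **(E5)** Let $b$ be a node that is chosen with weight at least $n_0$ in the ideal run. For each state $q'\ne q(b)$ with the same label, at least $\theta n_0/2$ continuations at $b$ begin with the $w\alpha$ of the witness for $q(b),q'$. If $N\ge n_0$, the same holds for the root and the $N$ strings.

*Proof* Apply Lemma 1(a) with $j=\lceil\log_2(1/\epsilon)\rceil$. Since $2Lj\le\ell$, (E1) fails with probability at most $N\epsilon$.

By Chernoff's bound, each instance of (E2) fails with probability at most $2e^{-\Lambda}=\epsilon$. There are at most $mN\ell$ instances.

For (E3), there are at most $(k+1)^{m_q-1}$ empirical laws of $k$ entries, and each occurs with probability at most $e^{-k\,{\rm KL}(\tilde p\|p_q)}$. The failure probability for one state is thus at most $(N\ell+1)^{m_q}e^{-(m_q+1)\Lambda}\le\epsilon$.

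For (E4), fix a round and condition on the history. Fix a blue node $b$, a word $w$ and an input $\alpha$, and condition also on which continuations at $b$ begin with $w\alpha$. By Lemma 2(a), their next outputs are i.i.d. with law $\delta(q(b)\cdot w,\alpha,\cdot)$. At most $m$ outputs are possible. By Hoeffding's inequality, accuracy fails for $(b\cdot w,\alpha)$ with probability at most $m\epsilon$, and it cannot fail if the count is zero. The expected number of pairs $(v,\alpha)$ with positive count is at most $NL$. Summing over rounds bounds the failure probability by $m^2NL\epsilon$.

In (E5), given the history, the count is binomial with mean at least $\theta n_0$, again by Lemma 2(a). It falls below $\theta n_0/2$ with probability at most $e^{-\theta n_0/8}\le e^{-2\Lambda}\le\epsilon$. There are at most $(m+1)(n-1)\le m^2$ instances.

The total is at most $7m^2NL\Lambda\epsilon$, which is at most $0.7\beta$ by (5). □

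Let $\tau$ be the first moment between rounds of the ideal run at which no blue node has weight $n_0$ or more. This may be the start or the end of the run.

**Lemma 4** If (E1)–(E5) hold, Algorithm 1 coincides with the ideal run up to $\tau$.

*Proof* Suppose that the runs agree before some round preceding $\tau$. They choose the same node $b$, of weight at least $n_0$. Tree nodes are accurate by (E4). Red nodes are accurate by (E1), (E2), Lemma 2(b) and Pinsker's inequality. Let $r$ be a red node with the label of $b$.

If $q(r)=q(b)$, the two nodes in every tested pair represent the same state. Accuracy and the triangle inequality give (1), so $r$ and $b$ are compatible.

Suppose that $q(r)\ne q(b)$, and take their witness. By (E5), $f(b\cdot w,\alpha)\ge\theta n_0/2$. The node $r$ is the root or was promoted with weight at least $n_0$. By (E5), at least $\theta n_0/2$ strings then continued from $r$ with $w\alpha$. Resolved edges never change, so these strings still pass through $r$, and their steps are counted at the current node $r\cdot w$. Hence $f(r\cdot w,\alpha)\ge\theta n_0/2$ as well.

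The right side of (1) for this pair is therefore at most
$$2\sqrt{\Lambda/(\theta n_0)}=\tfrac12\sqrt{\mu/\theta}\le\Delta/2 .$$
By accuracy, the left side exceeds $\Delta-\Delta/2$. The test rejects. Thus the algorithm makes the oracle's decision. □

### Proof of Theorem 1

The hypothesis $N\ge V$ implies (5). Assume (E1)–(E5), and consider the common state of the two runs at time $\tau$. In the error analysis, "red", "resolved" and $f$ refer to that time, and $f'$ denotes the final counts.

There are at most $m$ blue nodes, so the number $W$ of waiting strings is at most $mn_0$. Let $U$ be the number of letters in their continuations. By (E1), $W+U\le W\ell\le V$. Later rounds preserve the red nodes and the resolved edges, and can add only those $U$ letters to the counts of the red nodes. Hence
$$f'\ge f\ \text{ on the red nodes},\qquad\sum_{q\text{ red},\,\alpha}\big(f'(q,\alpha)-f(q,\alpha)\big)\le U.\tag{6}$$

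*Three walks.* Let $k_q\ge1$ be the number of moves revealed at the red node $q$, and let $\tilde p_q$ be their empirical law. We define three random walks on the red nodes. Each starts at the root and halts after $\bot$ or after its first unresolved letter.

- Walk $A$ draws its moves from $\tilde p_q$.
- Walk $B$ uses the true sampler, and draws outputs with probabilities $f(q,\alpha,\sigma)/f(q,\alpha)$. It uses $\delta$ where $f(q,\alpha)=0$.
- Walk $C$ draws its moves from $p_q$.

We use the same symbols for the laws of their sequences of moves.

Every arrival of a string at a red node reveals one move there. Therefore
$$k_q=N\,\mathbf 1[q=q^s]+\sum_{\substack{(q',a)\text{ resolved}\\ q'\cdot a=q}}k_{q'}\,\tilde p_{q'}(a).$$
Iterating this identity shows that the expected number $\nu_q$ of visits of $A$ to $q$ satisfies
$$\nu_q\le k_q/N.\tag{7}$$
This is a familiar property of relative frequency estimates (compare Chi and Geman 1998). In particular, $A$ halts almost surely. By the chain rule, (7) and (E3),
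$${\rm KL}(A\|C)=\sum_q\nu_q\,{\rm KL}(\tilde p_q\|p_q)\le\frac{(m+n)\Lambda}{N}\le\frac{2m\Lambda}{N}.$$
In the corresponding sum for ${\rm KL}(A\|B)$, each divergence is replaced by the divergence between the marginals of $\tilde p_q$ and $p_q$ on $\Sigma^{\rm in}\cup\{\bot\}$, which is no larger. Pinsker's inequality gives
$$d_{\rm TV}(A,B)\le\sqrt{m\Lambda/N},\qquad d_{\rm TV}(A,C)\le\sqrt{m\Lambda/N}.\tag{8}$$

*The effect of the later rounds.* Let $x$ be a sequence with $A(x)>0$. If $x$ ends with an unresolved letter, put $h(x)=0$. If it ends with $\bot$, let $h(x)$ be the product of the ratios $f(q,\alpha)/f'(q,\alpha)$ over its letters. In the second case $P_{\mathcal M}(x)=C(x)$. Moreover $P_{\widehat{\mathcal M}}(x)\ge h(x)B(x)$, because
$$\hat\delta(q,\alpha,\sigma)\ge\frac{f(q,\alpha,\sigma)}{f(q,\alpha)}\cdot\frac{f(q,\alpha)}{f'(q,\alpha)}.$$
Since $0\le h\le1$, it follows that
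$$1-d_{\rm TV}(P_{\mathcal M},P_{\widehat{\mathcal M}})\ge\sum_xh(x)\min\{A(x),B(x),C(x)\}\ge\mathbb E_Ah-d_{\rm TV}(A,B)-d_{\rm TV}(A,C).\tag{9}$$

By (7), walk $A$ halts at an unresolved letter with probability at most $W/N$. It chooses the input $\alpha$ at $q$ at most $f(q,\alpha)/N$ times in expectation. Using (6) and the inequality $1-\prod_i y_i\le\sum_i(1-y_i)$ for $y_i\in[0,1]$, we obtain
$$1-\mathbb E_Ah\le\frac WN+\sum_{f(q,\alpha)>0}\frac{f(q,\alpha)}N\Big(1-\frac{f(q,\alpha)}{f'(q,\alpha)}\Big)\le\frac{W+U}N\le\frac VN.$$
Together with (8) and (9), this proves (3).

*Running time.* A test or a fold traverses one blue tree, at cost $O(|\Sigma|)$ per node. Before $\tau$ there are at most $m$ rounds, each with at most $n$ tests, on trees with at most $\|S\|$ nodes. After $\tau$, each round advances some waiting string by at least one move. So there are at most $V$ further rounds, with at most $n+V\le2V$ red nodes and trees of at most $V$ nodes. The cost of choosing the blue nodes is within these bounds. □

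### Proof of Theorem 2

A string uses at most $L$ transitions in expectation, so $\mathcal M$ has at most $L/\pi$ transitions. Every state has an outgoing transition, and hence $m\le2L/\pi$. The hypothesis therefore implies (5).

By Chernoff's bound, every transition is used by at least $\pi N/2$ strings, except with probability $me^{-\pi N/8}\le N\epsilon\le0.3\beta$. Assume this event and (E1)–(E5).

Suppose that $u\ge1$ transitions of $\mathcal M$ are unresolved at time $\tau$. All their uses lie in waiting strings, so $u\pi N/2\le W\ell$. There are at most $u$ blue nodes, each of weight less than $n_0$, so $W<un_0$. Thus
$$N<\frac{2n_0\ell}{\pi}=\frac{96L\Lambda^2}{\pi\mu},$$
contrary to the hypothesis. All transitions are therefore resolved at time $\tau$. By Lemma 4, the algorithm returns the structure of $\mathcal M$.

Now consider a transition, and put $k=f(q,\alpha)$. Its count is $k\hat\delta\ge\pi N/2$. From (E2) and the inequality ${\rm kl}(x,p)\ge(\sqrt x-\sqrt p)^2$ we get
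$$\Big(1-\sqrt{\delta/\hat\delta}\Big)^2\le\frac{\Lambda}{k\hat\delta}\le\frac{2\Lambda}{\pi N}\le\frac1{48}.$$
With $y=\sqrt{2\Lambda/(\pi N)}$, this gives $|\ln(\hat\delta/\delta)|\le2y/(1-y)\le\xi$. □

### Proof of Theorem 4

The choice of the blue node may now depend on the whole sample. We therefore treat all possible sets of resolved transitions at once. Constants in this proof may depend on the system and on $c$.

*Sites.* Fix a set $E$ of transitions. We assign each step with input $\alpha$ of each string to a *site*.

- If all earlier steps of the string use transitions in $E$ and lead to $q$, the site is $(E,q,\alpha)$.
- Otherwise the site is $(E,e,w,\alpha)$. Here $e$ is the first transition used outside $E$, and $w$ is the word between that step and the present one.

When $E$ is the set resolved in an ideal run, the sites collect exactly the data of the red nodes and the tree nodes. The data of the initial tree correspond to $E=\emptyset$.

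Whether a step belongs to a site is decided before its output and delay are drawn. So at a site of positive probability, the successive outputs and delays form an i.i.d. sequence. There are finitely many sites of the first kind. A string meets a site of the second kind at most once, and the sequence at that site is independent of which strings meet it.

Choose $\gamma\in(\gamma_0,1)$ and $\rho>1$ with $\gamma<c/\rho$. By concavity, the expected number of distinct prefixes in $N$ strings is at most
$$\sum_w\min\{1,NP_{\mathcal M}(w)\}\le N^\gamma\sum_wP_{\mathcal M}(w)^\gamma\le N^\gamma\sum_{t\ge0}\big(|\Sigma|^{1-\gamma}(1-\lambda)^\gamma\big)^t=O(N^\gamma).$$
There are finitely many sets $E$, so the expected number of sites that are met is also $O(N^\gamma)$.

*Uniform accuracy.* At a site, let $\bar X_k$ be the mean of the first $k$ indicators of a fixed output of probability $p$, or the mean of the first $k$ delays multiplied by the true rate. The Cramér function is $I(x)={\rm kl}(x,p)$ in the first case and $I(x)=x-1-\ln x$ in the second.

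Doob's inequality for the exponential martingale gives
$$\Pr\big(\exists k\ge k_0: I(\bar X_k)\ge z\big)\le2e^{-k_0z}.$$
Covering $[1,K]$ by the intervals $[\rho^i,\rho^{i+1})$, as in Garivier (2013), yields
$$\Pr\big(\exists k\le K: kI(\bar X_k)\ge z\big)\le2(1+\log_\rho K)\,e^{-z/\rho}.$$
Apply this with $K=4^j$ and $z=cj\ln2$ to all sites met by the first $2^{j+1}$ strings. By the independence noted above, the total failure probability is $O(j\,2^{j(\gamma-c/\rho)})$, which is summable in $j$. Almost surely, these strings have fewer than $4^j$ moves for all large $j$.

Now let $2^j\le N<2^{j+1}$ and apply the Borel–Cantelli lemma. Almost surely, for all large $N$, every site with current count $k\ge1$ satisfies
$$kI(\bar X_k)<z_N:=\ln(1/\epsilon_N).\tag{10}$$

*Equal states are accepted.* By Pinsker's inequality, (10) makes all nodes accurate. So (1) holds for any two nodes that represent the same state.

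For the F-test, let $X$ and $Y$ be their normalized mean delays, with counts $k_1\ge2$ and $k_2\ge3$. Take $N$ so large that $z_N\ge1$. From $I(x)\ge(\sqrt x-1)^2$ and (10),
$$|X-1|\le3z_N/\sqrt{k_1},\qquad|Y-1|\le3z_N/\sqrt{k_2}.$$
From $-1-\ln Y\le I(Y)<z_N/3$ we get $1/Y\le e\,\epsilon_N^{-1/3}$. Also $\varsigma^2\ge1/k_1+1/(k_2-2)$. Hence
$$\Big|\frac XY-\frac{k_2}{k_2-1}\Big|\le\frac{|X-Y|}{Y}+\frac1{k_2-1}\le\big(6e\,z_N\,\epsilon_N^{-1/3}+1\big)\varsigma.$$
For large $N$ this is at most $\varsigma/\sqrt{\epsilon_N}$, uniformly in the counts. So (2) holds.

*Distinct states are rejected.* For each pair of distinct states with the same label, fix a word that is possible from both and after which they differ in an output probability or in the exit rate. Such a word exists by minimality.

These words lead from red and blue nodes to only finitely many sites, over all ideal runs. In the pooled case this holds because there are finitely many sets $E$. In the unpooled case, once all possible prefixes of length at most $n$ have occurred, all red and blue nodes lie at depth at most $n$ in the initial tree.

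Each of these sites has positive probability. Almost surely its count grows linearly in $N$, and its empirical parameters converge to the true ones. The right side of (1) is then $O(\sqrt{\ln N/N})$. For a DCTMC, the right side of (2) is $O(N^{(c-1)/2})$, and $k_2/(k_2-1)\to1$. Both thresholds tend to zero, so all these pairs are rejected for large $N$.

By induction over the rounds, the algorithm makes the oracle's decisions for all large $N$. Every transition eventually occurs in the sample, so the resulting structure is that of $\mathcal M$. □

## References

Baier, C., & Katoen, J.-P. (2008). *Principles of model checking*. MIT Press.

Balle, B., Castro, J., & Gavaldà, R. (2013). Learning probabilistic automata: A study in state distinguishability. *Theoretical Computer Science*, 473, 46–60.

Balle, B., Castro, J., & Gavaldà, R. (2014). Adaptively learning probabilistic deterministic automata from data streams. *Machine Learning*, 96, 99–127.

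Baumgartner, R., & Verwer, S. (2026). PAC learning PDFA from data streams. arXiv:2604.02244.

Billingsley, P. (1961). Statistical methods in Markov chains. *Annals of Mathematical Statistics*, 32, 12–40.

Carrasco, R. C., & Oncina, J. (1994). Learning stochastic regular grammars by means of a state merging method. In *ICGI*, pp. 139–152.

Carrasco, R. C., & Oncina, J. (1999). Learning deterministic regular grammars from stochastic samples in polynomial time. *RAIRO Theoretical Informatics and Applications*, 33, 1–20.

Castro, J., & Gavaldà, R. (2008). Towards feasible PAC-learning of probabilistic deterministic finite automata. In *ICGI*, pp. 163–174.

Chatterjee, K. (2012). Robustness of structurally equivalent concurrent parity games. In *FoSSaCS*.

Chi, Z., & Geman, S. (1998). Estimation of probabilistic context-free grammars. *Computational Linguistics*, 24, 299–305.

Cipollone, R., Jonsson, A., Ronca, A., & Talebi, M. S. (2023). Provably efficient offline reinforcement learning in regular decision processes. In *NeurIPS*.

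Clark, A., & Thollard, F. (2004). PAC-learnability of probabilistic deterministic finite state automata. *Journal of Machine Learning Research*, 5, 473–497.

Cover, T. M., & Thomas, J. A. (2006). *Elements of information theory* (2nd ed.). Wiley.

Daca, P., Henzinger, T. A., Křetínský, J., & Petrov, T. (2016). Linear distances between Markov chains. In *CONCUR*. arXiv:1605.00186.

de la Higuera, C. (2010). *Grammatical inference: Learning automata and grammars*. Cambridge University Press.

de la Higuera, C., & Thollard, F. (2000). Identification in the limit with probability one of stochastic deterministic finite automata. In *ICGI*, pp. 141–156.

Freidlin, M. I., & Wentzell, A. D. (1984). *Random perturbations of dynamical systems*. Springer.

Garivier, A. (2013). Informational confidence bounds for self-normalized averages and applications. In *IEEE Information Theory Workshop*.

Han, Y., Jiao, J., & Weissman, T. (2015). Minimax estimation of discrete distributions under $\ell_1$ loss. *IEEE Transactions on Information Theory*, 61, 6343–6354.

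Jaeger, M., Mao, H., Larsen, K. G., & Mardare, R. (2014). Continuity properties of distances for Markov processes. In *QEST*, pp. 297–312.

Kearns, M., Mansour, Y., Ron, D., Rubinfeld, R., Schapire, R. E., & Sellie, L. (1994). On the learnability of discrete distributions. In *STOC*, pp. 273–282.

Mao, H., Chen, Y., Jaeger, M., Nielsen, T. D., Larsen, K. G., & Nielsen, B. (2016). Learning deterministic probabilistic automata from a model checking perspective. *Machine Learning*. doi:10.1007/s10994-016-5565-9.

Palmer, N., & Goldberg, P. W. (2007). PAC-learnability of probabilistic deterministic finite state automata in terms of variation distance. *Theoretical Computer Science*, 387, 18–31.

Ron, D., Singer, Y., & Tishby, N. (1998). On the learnability and usage of acyclic probabilistic finite automata. *Journal of Computer and System Sciences*, 56, 133–152.

Sen, K., Viswanathan, M., & Agha, G. (2004). Learning continuous time Markov chains from sample executions. In *QEST*, pp. 146–155.

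Verwer, S., & Hammerschmidt, C. (2022). FlexFringe: Modeling software behavior by learning probabilistic automata. arXiv:2203.16331.

Yang, C., Littman, M., & Carbin, M. (2022). On the (in)tractability of reinforcement learning for LTL objectives. In *IJCAI*. arXiv:2111.12679.
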